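\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,mathrsfs,tabularx,array,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\LR}{\varrho}
\newcommand{\cC}{\mathscr C}
\newcommand{\cG}{\mathcal G}
\newcommand{\risk}{\Psi_{S,T}^{\mathrm{ac}}(h)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Duality for Doubly-Anchored Distributionally Robust Optimization via One-Dimensional Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly-anchored Distributionally Robust Optimization (DRO) maximizes an expected loss over the laws that are close, in $\phi$-divergence, to both a source law and a target reference law.
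Kepplinger and Vidyashankar proved that the dominated problem has an attained dual in three scalar multipliers, with pointwise optimality conditions.
We give a simpler proof of their full theorem.
The constraints are removed one at a time, and each multiplier is an explicit infimum of ratios.
The supremum passes through the expectation by clipping the peak of a concave function of one variable.
The proof uses no duality, separation, interchange, or measurable-selection theorem, and no topology on the set of densities.
\end{abstract}

\noindent\textbf{Keywords:} distributionally robust optimization, domain adaptation, $\phi$-divergence, Lagrange multipliers, strong duality

\section{Introduction}

A predictor trained on one population is often deployed on another for which only covariates are observed.
\citet{KV2026} guard against this shift by taking the worst-case risk over the intersection of two divergence balls, one for each population.
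This is an optimization over an infinite-dimensional set of laws.
Their main theorem, the general dual representation \citep[Theorem~1]{KV2026}, reduces it to a minimization over three real numbers.
It also supplies the pointwise Karush--Kuhn--Tucker (KKT) equation from which they obtain the adversarial densities for the Kullback--Leibler (KL) and squared Hellinger (HD) pairings.

The theorem has two difficulties: optimal multipliers must be shown to exist, and a supremum over densities must be moved inside an expectation.
For the first, the original proof studies a value function of three perturbation parameters, shows that it is finite near the origin, and appeals to perturbation duality.
For the second, it selects among enumerated rational values, truncates the selections, and takes an iterated limit.

We reduce each difficulty to a fact about a concave function on an interval.
First, a segment joining a point that strictly satisfies a constraint to a point that violates it crosses the constraint boundary.
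Concavity along that segment gives a formula for the multiplier (Lemma~\ref{lem:one}).
The formula is valid on any convex set, so the other constraints can stay in the set until their turn comes.
Second, a concave function is maximized over $[1/n,n]$ by clipping its peak to that interval.
This gives an explicit maximizing sequence of densities (Lemma~\ref{lem:clip}), and a special case supplies the qualification needed for the normalization constraint.
Weak duality and the KKT conditions are then read from one identity.
Beyond elementary properties of convex functions and integrals, we use only Tonelli's theorem and Fatou's lemma.

\subsection{Example: an inadmissible pointwise maximizer}\label{sec:example}

The following case shows why one cannot simply substitute the pointwise maximizer of the Lagrangian.
Let the source covariate $X$ be uniform on $(0,1)$, let the target-to-source density ratio be $\LR(x)=ce^{-1/x}$ with $c$ normalizing, and use KL at both anchors.
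The density $r_0=\LR$ has finite divergence from the source and zero divergence from the target, so it is strictly feasible for suitable radii.
In contrast, if $r$ is bounded above and away from zero, its target divergence contains the term $\E[r/X]=\infty$.

Now take a bounded loss $L$, source multiplier one, target multiplier zero, and normalization multiplier $\eta$.
The pointwise maximizer is $e^{L-\eta}$, which has infinite target divergence and so lies outside the domain of the Lagrangian.
The remedy is to use it only on $\{\LR\geq1/n\}$ and to keep $r_0$ elsewhere.
Lemma~\ref{lem:clip} is the general form of this construction.

\subsection{Setup and assumptions}

We use the notation of \citet{KV2026}.
Let $P_S$ be the source law and $P_T^\circ$ the target reference law on a measurable space $\mathcal Z$, and write $\E$ for expectation under $P_S$.
In their application $P_T^\circ=P_T^X\otimes P_S^{Y\mid X}$, but this structure is not needed here.
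Fix a hypothesis $h$ with measurable loss $L_h$, and finite radii $\rho_S,\rho_T$.

\begin{assumption}[Bounded loss]\label{ass:loss}
There is $M<\infty$ with $0\leq L_h\leq M$ on $\mathcal Z$.
\end{assumption}

\begin{assumption}[Equivalent anchors]\label{ass:equiv}
The laws $P_S$ and $P_T^\circ$ have the same null sets.
We fix a version of $\LR=\di P_T^\circ/\di P_S$ with values in $(0,\infty)$.
\end{assumption}

\begin{assumption}[Generators]\label{ass:gen}
Each of $\phi_S,\phi_T\colon[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous and vanishes at $1$.
On $(0,\infty)$, each is finite, differentiable, and strictly convex.
\end{assumption}

The KL and HD generators are $t\log t-t+1$ and $(\sqrt t-1)^2$.
For $r\in L^1_+(P_S)$, put
\[
\cG_S(r)=\E[\phi_S(r)],\qquad
\cG_T(r)=\E[\LR\,\phi_T(r/\LR)],
\]
and let $\cC$ be the set of $r\in L^1_+(P_S)$ for which both are finite.
Then $\cC$ is convex, and $\cG_S,\cG_T$ are real-valued convex functions on it.
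If a law $Q$ has density $r$ with respect to $P_S$, it has density $r/\LR$ with respect to $P_T^\circ$, so
$D_{\phi_S}(Q\Vert P_S)=\cG_S(r)$ and $D_{\phi_T}(Q\Vert P_T^\circ)=\cG_T(r)$.
The worst-case risk over the laws $Q\ll P_S$ in both balls is therefore
\begin{equation}\label{eqn:primal}
\risk=\sup\bigl\{\E[rL_h]:r\in\cC,\ \E[r]=1,\ \cG_S(r)\leq\rho_S,\ \cG_T(r)\leq\rho_T\bigr\}.
\end{equation}
We call $r$ \emph{feasible} if it meets the constraints in~\eqref{eqn:primal}.
Throughout, $0\cdot\infty=0$.

\section{Related Literature}

Duality for a single $\phi$-divergence is classical \citep{BenTal1987,Shapiro2017}; see \citet{Kuhn2024} for a survey.
\citet{Zhang2022} shorten the duality proof for one Wasserstein ball by means of a univariate Legendre transform, with interchangeability as a hypothesis.
\citet{Sen2026} treat intersections of general ambiguity sets.
Their strong duality result has function-valued multipliers and is stated for a compact support set.
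The only proof of the two-anchor theorem that we know is that of \citet{KV2026}, which uses the perturbation theory of \citet{Rockafellar1974}.

A second proof can be assembled from the tools customary for one ball.
Multipliers come from a separating hyperplane \citep{Fan1957,Luenberger1969}, and the interchange from \citet[Theorem~14.60]{RW1998}, which rests on normal integrands and measurable selection.
\citet{Csiszar2012} and \citet{Chancelier2021} extend the latter theorem.
This route leaves the work to two general theorems, and it still needs two further arguments.
One is a qualification for the equality constraint.
The other is an approximation at zero multipliers, because $\cC$ need not be decomposable in the sense of Rockafellar and Wets (Section~\ref{sec:example}).
Table~\ref{tab:comparison} compares the three proofs.

The devices that we use instead have earlier sources.
The comparison of ratios in Lemma~\ref{lem:one} is the one-dimensional extension step of the Hahn--Banach theorem \citep[proof of Theorem~3.2]{Rudin1991}.
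Induction on the constraints appears in algebraic proofs of Farkas' lemma \citep{Bartl2008}.
Pasting a candidate with a fixed admissible function is the basic step in interchange theorems, including the argument of \citet{KV2026}, and truncating an explicit maximizer is familiar from proofs of the Donsker--Varadhan formula.
Our last step is the usual zero-gap argument, which \citet{KV2026} also use.
Our contribution is to combine these devices into a short proof of the whole theorem.

\begin{table}[t]
\centering\small
\caption{What each proof of the dual representation requires.}
\label{tab:comparison}
\begin{tabularx}{\linewidth}{l*{3}{>{\raggedright\arraybackslash}X}}
\toprule
Task & Original proof & Textbook route & This paper\\
\midrule
Multipliers & Supergradient of a value function on $\R^3$ & Separation theorem, then exclusion of a vertical hyperplane & An infimum of ratios, three times\\
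\addlinespace
Normalization & Local perturbation of $r_0$ that preserves both slacks & Separate interior-point check & Special case of Lemma~\ref{lem:clip}\\
\addlinespace
Interchange & Selection among rationals, truncation, iterated limit & Interchange theorem, then approximation within $\cC$ & One clipped sequence\\
\bottomrule
\end{tabularx}
\end{table}

\section{General dual representation}

For $a\in\R$, $u>0$, $\lambda_S,\lambda_T\geq0$, and $\eta\in\R$, the pointwise conjugate and the dual function are
\begin{align*}
\Gamma_{\lambda_S,\lambda_T}(a;u)
&=\sup_{t\geq0}\bigl\{at-\lambda_S\phi_S(t)-\lambda_Tu\,\phi_T(t/u)\bigr\},\\
d_h^{\cC}(\lambda_S,\lambda_T,\eta)
&=\lambda_S\rho_S+\lambda_T\rho_T+\eta
+\sup_{r\in\cC}\bigl\{\E[r(L_h-\eta)]-\lambda_S\cG_S(r)-\lambda_T\cG_T(r)\bigr\}.
\end{align*}
Let $\mathfrak D_h$ be the set of triples in $\R_+^2\times\R$ with $\E[\Gamma_{\lambda_S,\lambda_T}(L_h-\eta;\LR)]<\infty$.

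\begin{theorem}[Dual representation of Kepplinger and Vidyashankar]\label{thm:main}
Let Assumptions~\ref{ass:loss}--\ref{ass:gen} hold, and let some measurable $r_0$, positive almost surely, satisfy
\[
\E[r_0]=1,\qquad \cG_S(r_0)<\rho_S,\qquad \cG_T(r_0)<\rho_T.
\]
\begin{enumerate}
\item[(i)] \textbf{Duality.} We have
\begin{align*}
\risk&=\min_{\lambda_S,\lambda_T\geq0,\ \eta\in\R}d_h^{\cC}(\lambda_S,\lambda_T,\eta)\\
&=\min_{(\lambda_S,\lambda_T,\eta)\in\mathfrak D_h}
\bigl\{\lambda_S\rho_S+\lambda_T\rho_T+\eta+\E[\Gamma_{\lambda_S,\lambda_T}(L_h-\eta;\LR)]\bigr\}.
\end{align*}
Both minima are attained, and the two sets of minimizers coincide.

\item[(ii)] \textbf{KKT conditions.} If $r_h^\star$ attains~\eqref{eqn:primal} and $(\lambda_S^\star,\lambda_T^\star,\eta^\star)$ is any minimizer in (i), then
\[
\lambda_S^\star\{\cG_S(r_h^\star)-\rho_S\}=\lambda_T^\star\{\cG_T(r_h^\star)-\rho_T\}=0.
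\]
If also $\lambda_S^\star+\lambda_T^\star>0$ and $r_h^\star>0$ almost surely, then, for almost every $z$, the supremum defining $\Gamma_{\lambda_S^\star,\lambda_T^\star}(L_h(z)-\eta^\star;\LR(z))$ is attained at $t=r_h^\star(z)$ and nowhere else, and
\begin{equation}\label{eqn:kkt}
L_h(z)-\eta^\star=\lambda_S^\star\phi_S'\{r_h^\star(z)\}+\lambda_T^\star\phi_T'\{r_h^\star(z)/\LR(z)\}.
\end{equation}

\item[(iii)] \textbf{Finiteness of the conjugate.} If $a>0$, then $\Gamma_{0,0}(a;u)=\infty$.
If both generators are HD and $\lambda_S+\lambda_T>0$, then $\Gamma_{\lambda_S,\lambda_T}(a;u)<\infty$ if and only if $a<\lambda_S+\lambda_T$.
\end{enumerate}
\end{theorem}

\paragraph{Idea of the proof.}
By definition, $\E[rL_h]-\risk\leq0$ under three constraints.
Lemma~\ref{lem:one} trades each constraint for a multiplier term in this inequality.
We remove the normalization last, because by then it is enough to know that $\cC$ contains functions of mean above and below one, whatever their divergences.
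Lemma~\ref{lem:clip} provides these functions and identifies the two dual objectives.

\subsection{Two one-dimensional lemmas}

\begin{lemma}[Removing one constraint]\label{lem:one}
Let $K$ be a convex subset of a real vector space, let $f\colon K\to\R$ be concave, and let $g\colon K\to\R$ be convex and negative somewhere.
Suppose that either
\begin{enumerate}
\item[(a)] $f\leq0$ on $\{g\leq0\}$, or
\item[(b)] $f\leq0$ on $\{g=0\}$, and $g$ is affine and positive somewhere.
\end{enumerate}
Then $\lambda=\inf\{f(x)/g(x):g(x)<0\}$ is finite, is nonnegative in case (a), and satisfies $f-\lambda g\leq0$ on $K$.
\end{lemma}

\begin{proof}
Given $g(x)<0<g(y)$, choose $\theta\in(0,1)$ with $\theta g(x)+(1-\theta)g(y)=0$, and put $w=\theta x+(1-\theta)y$.
Then $g(w)\leq0$, with equality in case (b), so
\[
\theta f(x)+(1-\theta)f(y)\leq f(w)\leq0.
\]
Dividing by $(1-\theta)g(y)=-\theta g(x)>0$ gives $f(y)/g(y)\leq f(x)/g(x)$, and hence $f(y)/g(y)\leq\lambda$.
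This makes $\lambda$ finite in case (b), while in case (a) it is an infimum of nonnegative numbers.
It also gives $f\leq\lambda g$ where $g>0$.
The same inequality holds by the definition of $\lambda$ where $g<0$, and by hypothesis where $g=0$.
\end{proof}

For a bounded measurable $a\colon\mathcal Z\to\R$ and $\lambda_S,\lambda_T\geq0$, write
\[
\psi_z(t)=a(z)t-\lambda_S\phi_S(t)-\lambda_T\LR(z)\,\phi_T\{t/\LR(z)\},
\qquad
\Gamma(z)=\sup_{t\geq0}\psi_z(t),
\]
and let $\psi(r)$ denote the function $z\mapsto\psi_z\{r(z)\}$.
For every $r\in\cC$, this function is integrable and at most $\Gamma$.

\begin{lemma}[Clipping the peak]\label{lem:clip}
Under the conditions of Theorem~\ref{thm:main}, $\Gamma$ is measurable and
\[
\sup_{r\in\cC}\E[\psi(r)]=\E[\Gamma]\in\R\cup\{+\infty\}.
\]
\end{lemma}

\begin{proof}
The concave function $\psi_z$ increases up to the point
\begin{equation}\label{eqn:peak}
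\tau(z)=\int_0^\infty\mathbf 1\{\psi_z'(t)>0\}\,\di t\in[0,\infty]
\end{equation}
and is nonincreasing after it, and $\tau$ is measurable by Tonelli's theorem.
Thus $t_n(z)=\min[n,\max\{1/n,\tau(z)\}]$ maximizes $\psi_z$ over $[1/n,n]$.
Concavity also gives $\psi_z(0)\leq\lim_{t\downarrow0}\psi_z(t)$, so $\psi(t_n)\uparrow\Gamma$, and $\Gamma$ is measurable.
Put
\[
r_n=
\begin{cases}
t_n,&\text{where }1/n\leq\LR\leq n\text{ and }\psi(t_n)\geq\psi(r_0),\\
r_0,&\text{elsewhere.}
\end{cases}
\]
In the first case $t_n$, $\LR$, and $t_n/\LR$ lie in $[n^{-2},n^2]$, where the generators are bounded, so $r_n\in\cC$.
We have $\psi(r_0)\leq\psi(r_n)\leq\Gamma$, and at each $z$ we have $\psi(r_n)\geq\psi(t_n)$ for all large $n$.
Hence $\psi(r_n)\to\Gamma$, and Fatou's lemma gives $\liminf_n\E[\psi(r_n)]\geq\E[\Gamma]$.
The reverse inequality follows from $\psi(r)\leq\Gamma$.
\end{proof}

\subsection{Proof of the dual representation}

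\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: the two dual objectives.}
Lemma~\ref{lem:clip} with $a=L_h-\eta$ gives, for every triple,
\begin{equation}\label{eqn:same}
d_h^{\cC}(\lambda_S,\lambda_T,\eta)
=\lambda_S\rho_S+\lambda_T\rho_T+\eta+\E[\Gamma_{\lambda_S,\lambda_T}(L_h-\eta;\LR)].
\end{equation}
The two objectives in (i) are thus one function, which is finite exactly on $\mathfrak D_h$.
The same lemma with $\lambda_S=\lambda_T=0$ and $a=\pm1$ gives
\begin{equation}\label{eqn:mass}
\sup_{r\in\cC}\E[r]=\infty,\qquad\inf_{r\in\cC}\E[r]=0.
\end{equation}

\medskip\noindent\textbf{Step 2: the multipliers.}
Since $r_0$ is feasible, $\risk\in[0,M]$.
On $\cC$, define
\[
f(r)=\E[rL_h]-\risk,\quad
g_S=\cG_S-\rho_S,\quad
g_T=\cG_T-\rho_T,\quad
g_0(r)=\E[r]-1.
\]
We obtain $\lambda_T\geq0$, $\lambda_S\geq0$, and $\eta\in\R$, in this order, such that
\begin{alignat*}{2}
f&\leq0&\qquad&\text{on }\{g_0=0,\ g_S\leq0,\ g_T\leq0\},\\
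f-\lambda_Tg_T&\leq0&&\text{on }\{g_0=0,\ g_S\leq0\},\\
f-\lambda_Tg_T-\lambda_Sg_S&\leq0&&\text{on }\{g_0=0\},\\
f-\lambda_Tg_T-\lambda_Sg_S-\eta g_0&\leq0&&\text{on }\cC.
\end{alignat*}
The first line is~\eqref{eqn:primal}.
Each later line is Lemma~\ref{lem:one}, applied on the convex set of that line to the concave function of the line above.
The second and third lines use case (a), since $r_0$ belongs to both sets and $g_T(r_0),g_S(r_0)<0$.
The fourth uses case (b), since $g_0$ takes both signs by~\eqref{eqn:mass}.
The fourth line says that $d_h^{\cC}(\lambda_S,\lambda_T,\eta)\leq\risk$.

\medskip\noindent\textbf{Step 3: the duality gap.}
For any feasible $r$ and any triple, \eqref{eqn:same} gives, with $a=L_h-\eta$,
\begin{equation}\label{eqn:gap}
d_h^{\cC}(\lambda_S,\lambda_T,\eta)-\E[rL_h]
=\lambda_S\{\rho_S-\cG_S(r)\}+\lambda_T\{\rho_T-\cG_T(r)\}+\E[\Gamma-\psi(r)].
\end{equation}
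The three terms on the right are nonnegative.
Hence $d_h^{\cC}\geq\risk$ everywhere, which with Steps 1 and 2 proves (i).

At $r_h^\star$ and any minimizing triple, the left side of~\eqref{eqn:gap} is zero, so all three terms vanish.
The first two give the slackness relations, and the third shows that $r_h^\star(z)$ maximizes $\psi_z$ for almost every $z$.
The maximizers of $\psi_z$ form an interval.
If $\lambda_S^\star+\lambda_T^\star>0$, strict concavity on $(0,\infty)$ reduces this interval to a point.
Where $r_h^\star(z)>0$ we have $\psi_z'\{r_h^\star(z)\}=0$, which is~\eqref{eqn:kkt}.
This proves (ii).

For (iii), the expression maximized in $\Gamma_{0,0}(a;u)$ is $at$.
For HD/HD it is
\[
(a-\lambda_S-\lambda_T)t+2(\lambda_S+\lambda_T\sqrt u)\sqrt t-\lambda_S-\lambda_Tu.
\]
The coefficient of $\sqrt t$ is positive, so this is bounded above exactly when the coefficient of $t$ is negative.
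\end{proof}

\begin{remark}[Interpretation of the target multiplier]
Step 2 produces
\[
\lambda_T=\inf\left\{\frac{\risk-\E[rL_h]}{\rho_T-\cG_T(r)}:r\text{ feasible},\ \cG_T(r)<\rho_T\right\},
\]
the least risk that the adversary gives up per unit of unused target radius.
By~\eqref{eqn:gap}, the target multiplier of any minimizing triple is at most each of these ratios.
The formula therefore gives the largest optimal target multiplier, whether or not the primal supremum is attained.
\end{remark}

\begin{remark}[Unused hypotheses and further anchors]\label{rem:general}
The proof does not use lower semicontinuity of the generators, their value at $1$, or positivity of $r_0$.
Part (i) also holds without differentiability and strict convexity, for nonnegative convex generators that are finite on $(0,\infty)$: read $\psi_z'$ in~\eqref{eqn:peak} as the right derivative.
For $k$ equivalent anchors, require every density ratio to lie in $[1/n,n]$ in the definition of $r_n$, and apply Lemma~\ref{lem:one} $k+1$ times.
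\end{remark}

\section{Discussion}

The doubly-anchored dual rests on concavity along a segment between two densities and on concavity in the value of the density at one point.
The first gives the multipliers and the second gives the pointwise form of the objective.
Neither requires compactness of the ambiguity set or superlinear growth of a generator, so the three divergence pairings, zero multipliers, and unbounded likelihood ratios are covered without case distinctions.

The scope is that of the original theorem.
It concerns laws dominated by the anchors and does not assert that a worst-case density exists.
The closed-form adversarial bridges and the single-ball profiling identity of \citet{KV2026} can be deduced from Theorem~\ref{thm:main} and~\eqref{eqn:gap} as in their paper.
Their finite-sample and kernel-regression results do not depend on duality and are not treated here.

\end{document}
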